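# SHARP TRAPEZOIDAL ERROR BOUNDS FOR CONTROL PROBLEMS WITH NONREGULAR MIXED CONSTRAINTS $d(t,x)+Eu\le 0$

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study systems $\dot x=a(t,x)+B(t)u$ under mixed constraints $d(t,x)+Eu\le0$, with $C^2$ data and a constant matrix $E$ of arbitrary rank. Every bounded admissible process is matched by a process of the trapezoidal scheme with $N$ steps, and conversely, with errors $O(N^{-2})$ in the endpoints and in the constraints. No regularity, convexity, coercivity or junction hypothesis is needed. For linear systems whose processes are bounded and include a strictly feasible one, reachable sets therefore converge with order two. We also determine the worst case dependence on $E$. If $1/\kappa$ is the least singular value over sets of independent rows of $E$ (and $\kappa\ge1$), the error has order $\min\{\kappa N^{-2},N^{-1}\}$ on the uniform grid and $\min\{\kappa N^{-2},N^{-4/3}\}$ on the Chebyshev grid. No grid chosen independently of $E$ improves the latter order. Order two can be lost if $E$ depends on time or $B$ on the state.

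**Keywords:** Optimal control, nonregular mixed constraints, discrete approximation, reachable sets.

## 1. INTRODUCTION

Our subject is the optimal control problem

$$
(P)\quad\begin{cases}
\text{Minimize } l(x(0),x(1))\\
\text{subject to}\\
\quad\dot x(t)=a(t,x(t))+B(t)u(t)\quad\text{a.e.}\\
\quad 0\ge d(t,x(t))+Eu(t)\quad\text{a.e.}\\
\quad 0\ge\psi(x(0),x(1)),\qquad x(0)\in C,
\end{cases}
$$

where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^k$ and $E$ is a constant $m\times k$ matrix. Write

$$f(t,x,u)=a(t,x)+B(t)u,\qquad g(t,x,u)=d(t,x)+Eu.$$

Nothing is assumed about the rank of $E$. Zero rows give pure state constraints of any order, and pairs of opposite constraints give equalities.

Mixed constraints are called regular when the active rows of $E$ are linearly independent, or at least satisfy the Mangasarian–Fromovitz condition. Otherwise some nonzero $y\ge0$ has $y^TE=0$, and the state constraint $y\cdot d(t,x)\le0$ is hidden in (P).

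Linear problems with rank deficient $E$ were studied in (de Pinho *et al.*, c. 2006) under the hypothesis that all constraints are active at all times. There a singular value decomposition eliminates part of the control. What remains is a problem with pure state constraints, which leads to necessary conditions with measures. Such conditions are now known in much greater generality; see (Dmitruk and Osmolovskii, 2022), which builds on work of Dubovitskii and Milyutin, and (Becerril and de Pinho, 2021; Becerril and Hermosilla, 2022; Becerril and Cortez, 2026).

The elimination raises a quantitative question that necessary conditions do not answer. When the active set changes arbitrarily, does loss of rank make the problem harder to approximate, and what is the role of the singular values? We answer this for one of the standard ways of solving (P), its transcription on a grid $0=t_0<\dots<t_N=1$ by the trapezoidal rule

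$$x_{i+1}-x_i=\frac{t_{i+1}-t_i}{2}\big[f(t_i,x_i,u_i)+f(t_{i+1},x_{i+1},u_{i+1})\big],\tag{1}$$

with the constraints imposed at the nodes.

Known error estimates are of two kinds. Those of the first kind concern one minimizer and rest on coercivity. They also use independence of the active constraints (Malanowski *et al.*, 1998; Dontchev and Hager, 2001) or, for second order schemes under control constraints, smoothness of the optimal control (Dontchev *et al.*, 2000). For convex linear-quadratic problems with polyhedral mixed constraints, convergence is proved in (Han *et al.*, 2012).

Estimates of the second kind concern all admissible processes at once. It is shown in (Veliov, 1992) that reachable sets of linear systems with *control constraints only* can be approximated with order two, although the controls are merely measurable; see also (Veliov, 2010). With a smooth state constraint, order one is proved for Euler's method in (Baier *et al.*, 2007). We know of no second order estimate of this kind under state or mixed constraints, even regular ones.

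Let $\kappa$ be the reciprocal of the least singular value over sets of independent rows of $E$, as in (2) below. For $C^2$ data and bounded processes we prove the following.

**a.** The processes of (P) and those of (1) match each other up to errors $O(\kappa N^{-2})$ in the endpoints and the constraints, on uniform and on Chebyshev grids. No constraint qualification is required.

**b.** Optimal values converge with order two for almost every feasible level of the constraints. For linear systems with a strictly feasible process, so do reachable sets.

**c.** The worst case error has order exactly $\min\{\kappa N^{-2},N^{-1}\}$ on the uniform grid and $\min\{\kappa N^{-2},N^{-4/3}\}$ on the Chebyshev grid. The second order is the best possible for any grid fixed before $E$ is given.

**d.** If $E$ may depend on $t$, or $B$ on $x$, statement (a) fails with any error $o(N^{-1})$.

Thus exact loss of rank costs nothing in the order of accuracy, whereas *near* loss of rank does.

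Several ingredients of the proof are classical. Smoothing combined with convexity is a familiar route to error bounds (Krylov, 2000), and fractional orders caused by dispersion are well known for difference schemes (Brenner *et al.*, 1975). The cosine substitution comes from polynomial approximation. Smoothing alone, however, gives only the order $4/3$. The step to order two is a pointwise projection, in which each constraint absorbs an error proportional to its own averaged slack. This takes the place of the elimination in (de Pinho *et al.*, c. 2006) and needs no knowledge of the active set.

Section 2 contains definitions and two standard lemmas. The results are stated and discussed in section 3 and proved in section 4.

## 2. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\mathbb B$ for the closed unit ball and $\operatorname{haus}$ for the Hausdorff distance. An inequality between a vector and a scalar is meant componentwise. The rows of $E$ are $E_j$, and $E_S$ is the matrix formed by the rows with index in $S$. Set

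$$\kappa=\kappa(E)=\max\Big\{1,\ \max_S\frac1{s_{\min}(E_S)}\Big\},\tag{2}$$

where $S$ runs over the nonempty sets of linearly independent rows and $s_{\min}$ is the least singular value. This number is finite for every $E$. It is large when some independent rows are nearly dependent.

We use the error bound of (Hoffman, 1952) in the following form.

**Lemma 2.1.** Let each row of $E'$ be a row of $E$ or of $-E$, and let $Q=\{v:E'v\le r\}$ be nonempty. If $E'w-r\le\alpha$ for a scalar $\alpha\ge0$, then $\operatorname{dist}(w,Q)\le\sqrt m\,\kappa\alpha$.

**Proof.** Let $v$ be the projection of $w$ on $Q$. By Carathéodory's theorem, $w-v=(E'_S)^Ty$ with $y\ge0$, where the rows in $S$ are independent and active at $v$. Hence

$$|w-v|^2=y\cdot E'_S(w-v)\le\sqrt m\,|y|\alpha\le\sqrt m\,\kappa|w-v|\alpha.\qquad\square$$

In particular $Q$, while nonempty, depends continuously on $r$ in the Hausdorff distance. So the projection is continuous in $(w,r)$.

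A *process* is a solution $(x,u)$ of $\dot x=f(t,x,u)$ on $[0,1]$ with $u$ bounded and measurable. It has *level* $\lambda\in\mathbb R$ if $g(t,x(t),u(t))\le\lambda$ a.e. A *discrete process* is a solution $(x_i,u_i)_{i=0}^N$ of (1). It has level $\lambda$ if $g(t_i,x_i,u_i)\le\lambda$ for all $i$. Either is *$M$-bounded* if its states and controls have norm at most $M$.

The *defect* of a pair of functions $(X,U)$ is

$$\sup_t\Big|X(t)-X(0)-\int_0^tf(r,X(r),U(r))\,dr\Big|.$$

Its *discrete defect* is defined in the same way, with $t$ restricted to the nodes and the integral replaced by the trapezoidal sum. Gronwall's inequality and its discrete version give the next lemma.

**Lemma 2.2.** Let $f$ be Lipschitz in $x$ with constant $L$, on a time interval of length at most $\pi$. The trajectory with control $U$ and initial state $x_0$ differs from $X$ by at most $K(|x_0-X(0)|+\text{defect})$, where $K$ depends only on $L$. If all steps are at most $1/L$, then (1) is uniquely solvable for given controls, and the same estimate holds at the nodes with the discrete defect.

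We use two grids, and attach a number $\delta$ to each:

$$
\begin{aligned}
&\text{uniform:}&&t_i=i/N,&&\delta=\min\{\kappa N^{-2},\,N^{-1}\},\\
&\text{Chebyshev:}&&t_i=\tfrac12\big(1-\cos(i\pi/N)\big),&&\delta=\min\{\kappa N^{-2},\,N^{-4/3}\}.
\end{aligned}\tag{3}
$$

Let $V(\lambda)$ be the infimum in (P) when its inequalities are replaced by $g\le\lambda$ and $\psi\le\lambda$. Let $\mathcal R$ be the set of pairs $(x(0),x(1))$ over all processes of level $0$ starting in $C$. Their discrete counterparts are $V_N(\lambda)$ and $\mathcal R_N$.

## 3. MAIN RESULTS

The hypotheses refer to constants $M,L\ge1$ and $\gamma\in(0,1]$.

**H1.** $|E|\le M$, and $a$, $B$, $d$ are of class $C^2$, with $C^2$ norms at most $L$ on $[-1,2]\times(M+2)\mathbb B$.

**H2.** All processes and discrete processes of level $1$ starting in $C$ are $M$-bounded. The functions $l$ and $\psi$ have Lipschitz constant $L$ on $(M+1)\mathbb B\times(M+1)\mathbb B$.

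**H3.** The functions $a$ and $d$ are affine in $x$, the set $C$ is convex, and some process of level $-\gamma$ starts in $C$.

**Theorem 3.1.** Assume H1, and take either grid in (3) with its $\delta$. There are constants $K$ and $N_0$, depending only on $n,k,m,M,L$, such that the following hold for $N\ge N_0$ and $|\lambda|\le1$.

i. For every $M$-bounded process $(x,u)$ of level $\lambda$ there is a $K$-bounded discrete process $(x_i,u_i)$ of level $\lambda+K\delta$ with

$$x_0=x(0),\qquad|x_N-x(1)|\le K\delta,\qquad\max_i|x_i-x(t_i)|\le K\sqrt\delta.\tag{4}$$

ii. For every $M$-bounded discrete process $(x_i,u_i)$ of level $\lambda$ there is a $K$-bounded process $(x,u)$ of level $\lambda+K\delta$ satisfying (4).

The times at which a constraint is active may form any measurable set. Chattering, singular arcs and accumulating junctions are therefore all covered. By (ii), a margin $K\delta$ at the nodes yields a process that satisfies the mixed constraints exactly.

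The intermediate states cannot in general be matched to second order. For $\dot x=u$, $|u|\le1$ and $x=|t-\frac12|$, such a match would force the control at a node $t_i=\frac12$ to be close to both $-1$ and $1$. No estimate of the difference of the controls is claimed.

**Corollary 3.2.** Assume H1 and H2. With $K$ and $N_0$ depending on the same quantities, the following hold for $N\ge N_0$.

i. For $|\lambda|\le\frac12$,
$$V(\lambda+K\delta)-K\delta\le V_N(\lambda)\le V(\lambda-K\delta)+K\delta.$$

ii. $V_N(\lambda)-V(\lambda)=O(N^{-2})$ as $N\to\infty$, for almost every $\lambda\in[-\frac12,\frac12]$ with $V(\lambda)<\infty$. This also holds at every $\lambda$ in that interval near which $V$ is Lipschitz. Here the implied constant depends on the problem and on $\lambda$.

iii. If H3 also holds and $K\delta\le\gamma$, then $\operatorname{haus}(\mathcal R,\mathcal R_N)\le K\delta/\gamma$.

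Both expressions for $\delta$ are sharp, already for strictly feasible linear systems.

**Theorem 3.3.** Let $\kappa_0\ge1$, and let any grid with $N$ steps be given. There is a system with $n,k\le3$ and $m\le9$ that satisfies H1–H3 with $\gamma=1$ and has $\kappa(E)\le K\kappa_0$, where $M,L,K$ are absolute constants. It has a process $(x,u)$ of level $0$ starting in $C$ with the following property. If a discrete process of level $\alpha$ starts in $C$ and $|x_N-x(1)|\le\alpha$, then

$$\alpha\ge\tfrac1{300}\min\{\kappa_0N^{-2},\,N^{-4/3}\}.$$

If the grid is uniform, the system can be chosen so that this holds with $N^{-1}$ in place of $N^{-4/3}$. The same lower bounds hold for $\operatorname{haus}(\mathcal R,\mathcal R_N)$.

The process that gives the first bound satisfies the Mangasarian–Fromovitz condition uniformly. So the distinction between regular and nonregular constraints, which governs the appearance of measures, does not govern the accuracy of (1). That role belongs to $\kappa$.

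Neither of the two structural restrictions in (P) can simply be dropped.

**Proposition 3.4.** Let $\delta$ be replaced by any sequence that is $o(N^{-1})$.

i. There is a linear system, with $E$ affine in $t$, for which Theorem 3.1(i) fails on both grids.

ii. There is a system with constant $E$, and with $B$ affine in $x$, for which Theorem 3.1(ii) fails on the uniform grid.

## 4. PROOFS OF THE MAIN RESULTS

In sections 4.1–4.3, $K$ and the constants in $O(\cdot)$ depend only on $n,k,m,M,L$, and $N$ is large in terms of these numbers. In particular they do not depend on $\kappa$.

In proving Theorem 3.1 we replace $d$ by $d-\lambda$, so that $\lambda=0$. We also cut off $a,B,d$ without changing them on $[0,1]\times(M+1)\mathbb B$. They are then defined everywhere and bounded together with their first and second derivatives. This is harmless, because the trajectories we construct stay within $O(\sqrt\delta)$ of $M\mathbb B$, and $\delta\le1/N$.

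### 4.1 Passing between the two dynamics on the real line

Fix $h$ and $\sigma$ with $0<6h\le\sigma\le1$. Let $\beta$ be the uniform probability density on $[-h/2,h/2]$, and let $\nu$ be the measure with mass $\frac12$ at each of $\pm h/2$. Put

$$\partial_hp(t)=\frac{p(t+h/2)-p(t-h/2)}h=\frac{d}{dt}(\beta*p)(t),$$

$$\phi(t)=\frac1{2\sigma}e^{-|t|/\sigma},\qquad\Phi=\nu*\beta*\beta*\phi.$$

Call a function $p$ *slow* if $|p(t)-p(r)|\le K(|t-r|+h)$ for all $t,r$.

We consider functions $z=(\tau,x)$ and $u$ on $\mathbb R$, with $|u|\le M$, of one of two types.

**(C)** $\tau(t)=t$ and $\dot x=f(t,x,u)$. In this case set $\mu=\beta$ and $\tilde\mu=\nu$.

**(D)** $(\tau,x,u)(t)=(ih,x_i,u_i)$ on the cell $(i-\frac12)h\le t<(i+\frac12)h$, where $(x_i,u_i)_{i\in\mathbb Z}$ solves (1) with $t_i=ih$. In this case set $\mu=\nu$ and $\tilde\mu=\beta$.

In both cases $z$ is slow, $(\beta*\tau)(t)=t$, and

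$$\partial_hx=\mu*f(z,u).\tag{5}$$

**Proposition 4.1.** Let $(z,u)$ be of type (C) or (D), and suppose $g(z,u)\le\rho$ a.e., where $\rho$ is a slow scalar function. Set

$$\eta=\sigma^2+h^2\min\{\kappa,1/\sigma\}.$$

There are continuous functions $X,U$ on $\mathbb R$ such that

i. $U=O(1)$, $\ X=\Phi*x+O(\eta)$ and $d(t,X)=\Phi*d(z)+O(\eta)$;

ii. $g(t,X,U)\le\Phi*\rho+K\eta$ everywhere;

iii. on $[0,\pi]$, the pair $(X,U)$ has discrete defect $O(\eta)$ at the nodes $ih$ in case (C), and defect $O(\eta)$ in case (D).

**Proof.** *Step 1: kernels.* Note that $\Phi=\mu*\tilde\mu*\beta*\phi$, and let $\Psi=\mu*\mu*\beta*\phi$. Both are even probability densities with variance $O(\sigma^2)$. The inequality $\phi(t+r)\le e^{|r|/\sigma}\phi(t)$ implies

$$e^{-3/2}\phi\le\Phi\le e^{3/2}\phi,\qquad\Phi(t+r)\le e\,\Phi(t)\quad\text{for }|r|\le h.\tag{6}$$

The function $\Gamma(t)=(h^2/4-t^2)_+/(2h)$ has integral $h^2/12$, and $\Gamma''=\nu-\beta$ as distributions. Choose the sign in $\omega=\pm\Gamma*\phi'$ so that $\omega'=(\mu-\tilde\mu)*\phi$. Then $\omega$ is odd. Using $|\phi'|=\phi/\sigma$ and $e^2<12$, we obtain

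$$\Psi-\Phi=\mu*\partial_h\omega,\qquad|\omega|\le\frac{h^2}{\sigma}\,\Phi.\tag{7}$$

Since $\omega$ has integral zero, (7) gives

$$\omega*p=O(h^2)\quad\text{for every slow }p.\tag{8}$$

Also $\Phi*z=(t,\Phi*x)$, and $z$ has variance $O(\sigma^2)$ under every translate of $\Phi$. Taylor's formula about the mean gives

$$\Phi*a(z)=a(t,\Phi*x)+O(\sigma^2),\qquad\Phi*d(z)=d(t,\Phi*x)+O(\sigma^2).\tag{9}$$

*Step 2: the projection.* Introduce the slacks, their averages and an auxiliary function:

$$s_j=\rho-d_j(z)-E_ju\ge0,\qquad\bar s_j=\Phi*s_j,\qquad w=\omega*u.$$

Then $|w|\le Mh^2/\sigma$ and $E_jw=\omega*(\rho-d_j(z))-\omega*s_j$. The function $\rho-d_j(z)$ is slow and $s_j$ is nonnegative. Hence (7) and (8) yield

$$|E_jw|\le\frac{h^2}\sigma\,\bar s_j+Kh^2.$$

Let $v(t)$ be the projection of $w(t)$ on the polyhedron

$$Q(t)=\Big\{v\in\mathbb R^k:\ |E_jv|\le\frac{h^2}\sigma\,\bar s_j(t),\ \ j=1,\dots,m\Big\},$$

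and put $q=v-w$. These functions are continuous. Since $0\in Q(t)$, both $|v|$ and $|q|$ are at most $|w|$. Lemma 2.1 also gives $|q|\le K\kappa h^2$. Therefore

$$q=O(\eta).\tag{10}$$

*Step 3: the new pair.* Define

$$Y=\beta*\phi*x+Bq,\qquad X=\nu*\beta*Y,$$

$$U=\Phi*u+\mu*\partial_hv=\Psi*u+\mu*\partial_hq.\tag{11}$$

The two expressions for $U$ agree by (7). The first gives $|U|\le M+2Mh/\sigma$. Moreover $X=\Phi*x+\nu*\beta*(Bq)$, so (9) and (10) prove (i).

By the definition of $Q$ and by (6),

$$|E_j(\mu*\partial_hv)(t)|\le\frac2h\max_{|r|\le h}|E_jv(t+r)|\le\frac{2eh}\sigma\,\bar s_j(t)\le\bar s_j(t).$$

Consequently

$$E_jU\le\Phi*(E_ju)+\bar s_j=\Phi*\rho-\Phi*d_j(z).$$

Together with (i), this proves (ii).

*Step 4: the dynamics.* Let $F=\mu*\partial_hY$. In case (C) we have $\partial_hX=\nu*F$, which says that the increments of $X$ between nodes are exactly the trapezoidal sums of $F$. In case (D) we have $\dot X=F$.

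The trapezoidal sum of a function $\partial_hG$ from $0$ to $ih$ equals $(\nu*G)(ih)-(\nu*G)(0)$. To prove (iii), it is therefore enough to find $G=O(\sigma^2)$ with

$$F-f(t,X,U)=O(\eta)+\begin{cases}\partial_hG&\text{in case (C)},\\ \dot G&\text{in case (D)}.\end{cases}\tag{12}$$

By (5), $F=\Psi*f(z,u)+\mu*\partial_h(Bq)$. With the second expression in (11), the left side of (12) becomes

$$\big[\Psi*a(z)-a(t,X)\big]+\big[\Psi*(B(\tau)u)-B(t)(\Psi*u)\big]+\big[\mu*\partial_h(Bq)-B(t)(\mu*\partial_hq)\big].$$

The third bracket is $O(\eta)$, by (10) and the Lipschitz continuity of $B$.

By (9), (i) and (7), the first bracket equals

$$(\Psi-\Phi)*a(z)+O(\eta)=\partial_h\big(\mu*\omega*a(z)\big)+O(\eta).$$

By (8) this has the form (12) in both cases, since $\partial_hG=(\beta*G)'$.

For the second bracket, put $p=\dot B(\tau)u$ and $\tau_0(r)=\tau(r)-r$. Let a subscript $1$ on a kernel denote multiplication by its variable, as in $\Psi_1(t)=t\Psi(t)$. From

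$$B(\tau(r))-B(t)=(\tau(r)-t)\dot B(\tau(r))+O(|\tau(r)-t|^2)$$

we see that the bracket equals

$$\Psi*(\tau_0p)-\Psi_1*p+O(\sigma^2).$$

We use the fact that an odd integrable kernel $\xi$ has a primitive $\Xi$ with $\|\Xi\|_{L^1}\le\int|t\,\xi(t)|\,dt$.

In case (D), apply this to $\xi=\Psi_1$. It shows that $\Psi_1*p$ is the derivative of a function that is $O(\sigma^2)$. Moreover $\tau_0p$ is $O(h)$ and has mean zero on every cell, because $p$ is constant there. So $\tau_0p$, and hence $\Psi*(\tau_0p)$, has a primitive that is $O(h^2)$.

In case (C), $\tau_0=0$ and $\Psi=\beta*\beta*\beta*\phi$. Multiplication by $t$ obeys the product rule with respect to convolution. Thus $\Psi_1=\beta*\xi$, where

$$\xi=3\,\beta_1*\beta*\phi+\beta*\beta*\phi_1.$$

This kernel is odd, and $\int|t\,\xi|\,dt=O(\sigma^2)$. Hence $\Psi_1*p=\partial_h(\Xi*p)$ with $\Xi*p=O(\sigma^2)$. This proves (12). $\square$

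### 4.2 Proof of Theorem 3.1 for the uniform grid

We prove both directions together. Take $h=1/N$ and $\sigma=6h$, so that $\eta=O(\delta)$.

*Extension.* Extend the given control, continuous or discrete in time, to be even and $2$-periodic. Extend the state by solving the corresponding dynamics forwards and backwards. This gives $(z,u)$ of type (C) or (D).

The control at a time outside $[0,1]$ equals the control at the reflected time in $[0,1]$, where the constraints hold. Comparing the values of $d(z)$ at these two times gives

$$g(z,u)\le\rho(t):=K\operatorname{dist}(t,[0,1])\quad\text{a.e.}$$

In case (D) we use here that $\operatorname{dist}(\tau(t),[0,1])\le2\operatorname{dist}(t,[0,1])$.

Let $(X,U)$ be given by Proposition 4.1. By (6),

$$(\Phi*\rho)(t)\le Kh\exp\big(-\min\{t,1-t\}/\sigma\big),\qquad0\le t\le1.\tag{13}$$

*Endpoints.* We have $z(r)-z(0)=O(|r|)$. Since $u$ is even, the values of $f(z,u)$ at $r$ and at $-r$ differ by $O(|r|)$. Integrate or sum this estimate, and then apply Taylor's formula to $c=d(z)$. For almost every $r$ this gives

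$$z(r)+z(-r)-2z(0)=O(r^2),\qquad c(r)+c(-r)-2c(0)=O(r^2).\tag{14}$$

The same holds about $t=1$. As $\Phi$ is even, Proposition 4.1(i) now yields

$$X(0)=x(0)+O(\delta),\qquad X(1)=x(1)+O(\delta),\qquad X=x+O(h).\tag{15}$$

*Boundary layers.* If $\kappa h\ge1$, then $\delta=h$ and (13) already gives $g(t,X,U)\le K\delta$. In that case put $\tilde U=U$.

Suppose $\kappa h<1$. The hidden state constraints are described by the closed convex cone

$$\mathcal K=\{y\in\mathbb R^m:\ y+Eu\le0\text{ for some }u\in\mathbb R^k\}.$$

We have $c(r)\in\mathcal K$ for all $r\in[0,1]$; in case (C) this uses the continuity of $c$.

For $0\le t\le\frac12$, the region $|r|>1$ contributes $O(\sigma^2)$ to $\int\Phi(t-r)c(r)\,dr$. So (14) implies

$$(\Phi*c)(t)=\int_0^1\big[\Phi(t-r)-\Phi(t+r)\big]c(r)\,dr+2c(0)\int_0^1\Phi(t+r)\,dr+O(\sigma^2).$$

The kernel $\Phi$ is the convolution of $\phi$ with the two centered uniform densities $\beta$ and $\nu*\beta$. It is therefore even and nonincreasing on $[0,\infty)$. The weights above are thus nonnegative, and $(\Phi*c)(t)$ lies within $O(\sigma^2)$ of $\mathcal K$. The case $\frac12\le t\le1$ is symmetric.

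By Proposition 4.1(i) and (ii), we can now choose $K$ so that, for all $t\in[0,1]$, the polyhedron

$$\{u:\ g(t,X(t),u)\le K\eta\}$$

is nonempty and $U(t)$ violates its inequalities by at most $(\Phi*\rho)(t)$. Let $\tilde U(t)$ be the projection of $U(t)$ on this polyhedron. Lemma 2.1 and (13) give

$$|\tilde U(t)-U(t)|\le K\kappa h\exp\big(-\min\{t,1-t\}/\sigma\big).$$

The right side is $O(1)$. Its integral and its trapezoidal sum over $[0,1]$ are $O(\kappa h^2)=O(\delta)$.

*Conclusion.* In all cases $g(t,X,\tilde U)\le K\delta$ on $[0,1]$. The pair $(X,\tilde U)$ has discrete defect $O(\delta)$ in case (C), and defect $O(\delta)$ in case (D). Solve the other dynamics with control $\tilde U$ and the given initial state. By Lemma 2.2 and (15), the solution is within $O(\delta)$ of $X$. It therefore has level $O(\delta)$. It also satisfies (4), because $h\le\sqrt\delta$. $\square$

### 4.3 Proof of Theorem 3.1 for the Chebyshev grid

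Put $h=\pi/N$ and $T(\theta)=\frac12(1-\cos\theta)$, so that $t_i=T(ih)$. Consider the auxiliary system with data

$$\hat f(\theta,x,u)=T'(\theta)f(T(\theta),x,u),\qquad\hat g(\theta,x,u)=g(T(\theta),x,u).$$

It has the same form and the same matrix $E$. Its processes on $[0,\pi]$ correspond exactly to the original processes under $t=T(\theta)$.

The discrete processes correspond up to $O(h^2)$. To see this, let $f_j$ be bounded. Compare the trapezoidal sum of $f_j$ on the nodes $t_0,\dots,t_i$ with that of $T'(jh)f_j$ on the nodes $0,h,\dots,ih$. For $0<j<i$ the coefficients of $f_j$ differ by

$$\tfrac12(t_{j+1}-t_{j-1})-hT'(jh)=O(h^3),$$

and for $j=0,i$ they differ by $O(h^2)$. By Lemma 2.2, discrete trajectories of the two systems with the same bounded controls and the same initial state differ by $O(h^2)$.

It therefore suffices to treat the auxiliary system on the nodes $ih$, starting from a process or discrete process of level $Kh^2$. Extend both its state and its control to be even and $2\pi$-periodic. Since $\hat f$ is odd and $\hat g$ is even about $0$ and about $\pi$, we obtain a pair of type (C) or (D) with $\rho\equiv Kh^2$.

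Apply Proposition 4.1 with

$$\sigma=6h\quad\text{if }\kappa\le N^{2/3},\qquad\sigma=h^{2/3}\quad\text{otherwise}.$$

In either case $\eta=O(\delta)$ and $\sigma=O(\sqrt\delta)$. Thus $\hat g(\theta,X,U)\le K\delta$ and $X=x+O(\sqrt\delta)$.

Since $\hat f=O(|\theta|)$, we have $x(\theta)-x(0)=O(\theta^2)$, and hence $X(0)=x(0)+O(\delta)$. Likewise $X(\pi)=x(\pi)+O(\delta)$. Proposition 4.1(iii) and Lemma 2.2 finish the proof as before. $\square$

### 4.4 Proof of Corollary 3.2

Apply Theorem 3.1(i) to a process admissible for $V(\lambda-K\delta)$, and Theorem 3.1(ii) to a discrete process admissible for $V_N(\lambda)$. The initial state is unchanged, while the level, $l$ and $\psi$ change by $O(\delta)$. For $K$ large enough this gives (i).

The function $V$ is nonincreasing and bounded below on $[-1,1]$. It is therefore differentiable at almost every point of the interval on which it is finite. At such a point, and at any point near which $V$ is Lipschitz, (i) gives (ii).

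For (iii), let $K$ be the constant of Theorem 3.1 and put $\vartheta=K\delta/\gamma\le1$. Under H3, convex combinations of processes are processes. Combining a process with the one in H3, with weight $\vartheta$ on the latter, moves its endpoints by $O(\vartheta)$. This operation turns level $0$ into level $-K\delta$, and level $K\delta$ into level $0$. Performing it before Theorem 3.1(i), or after Theorem 3.1(ii), gives the two halves of the Hausdorff estimate. $\square$

### 4.5 Proof of Theorem 3.3

The functions $l$ and $\psi$ play no role and may be taken to be zero. The assertion on $\operatorname{haus}(\mathcal R,\mathcal R_N)$ follows from the others, since a discrete process of level $0$ has every level $\alpha\ge0$.

*Arbitrary grids.* Take the state $(\zeta,y)$ and the control $(u,v)$ in $\mathbb C\times\mathbb R$, and write $|\zeta|_\infty=\max\{|\operatorname{Re}\zeta|,|\operatorname{Im}\zeta|\}$. For $0<\varepsilon\le1$ consider

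$$\dot\zeta=u,\quad\dot y=v,\qquad|\zeta+\mathrm i\varepsilon u|_\infty\le v,\quad|u|_\infty\le2,\quad v\le3,\qquad C=\{(\varepsilon,0)\}.$$

These are nine linear inequalities. The control $(0,2)$ gives a process of level $-1$, and H1–H3 hold with absolute constants.

The matrix of the constraints is $E^\varepsilon=\Lambda E^1\operatorname{diag}(\varepsilon,\varepsilon,1)$, where $\Lambda$ is diagonal with entries $1$ and $1/\varepsilon$. Hence $\kappa(E^\varepsilon)\le\kappa(E^1)/\varepsilon$.

The process with $\zeta=\varepsilon e^{\mathrm it/\varepsilon}$ and $y=v=0$ has level $0$. Increasing $v$ relaxes all its active constraints at unit rate, which is the Mangasarian–Fromovitz condition mentioned in section 3.

Take a discrete process as in the theorem. Put $b_j=(t_{j+1}-t_j)/(2\varepsilon)$ and $r_j=\zeta_j+\mathrm i\varepsilon u_j$. Then $|r_j|\le\sqrt2(v_j+\alpha)$, and (1) reads

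$$(1-\mathrm ib_j)\zeta_{j+1}=(1+\mathrm ib_j)\zeta_j-\mathrm ib_j(r_j+r_{j+1}).$$

With $\Theta=2\sum_j\arctan b_j$, it follows that

$$|\zeta_N-\varepsilon e^{\mathrm i\Theta}|\le\sum_jb_j(|r_j|+|r_{j+1}|)\le\frac{\sqrt2\,(y_N+\alpha)}\varepsilon\le\frac{2\sqrt2\,\alpha}\varepsilon.$$

The phase lag of the scheme is

$$\Delta(\varepsilon)=\frac1\varepsilon-\Theta=2\sum_j(b_j-\arctan b_j).$$

Since $|\zeta_N-\zeta(1)|\le\alpha$, we get $\varepsilon|e^{\mathrm i\Delta}-1|\le4\alpha/\varepsilon$. Thus

$$\alpha\ge\varepsilon^2\Delta(\varepsilon)/8\quad\text{whenever }\Delta(\varepsilon)\le1.\tag{16}$$

Let $\varepsilon_0=\max\{1/\kappa_0,N^{-2/3}\}$. The function $b-\arctan b$ is convex on $[0,\infty)$ and is at least $b^3/4$ on $[0,\frac12]$. For $\varepsilon=\varepsilon_0$ the mean of the $b_j$ is $1/(2N\varepsilon_0)\le\frac12$. Jensen's inequality gives

$$\Delta(\varepsilon_0)\ge\frac1{16N^2\varepsilon_0^3}.$$

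If $\Delta(\varepsilon_0)\le1$, choose $\varepsilon=\varepsilon_0$. Then (16) gives $\alpha\ge1/(128N^2\varepsilon_0)$, as required.

Otherwise, since $\Delta$ is continuous and $\Delta(1)\le\frac1{12}$, we can choose $\varepsilon\in(\varepsilon_0,1)$ with $\Delta(\varepsilon)=1$. Then (16) gives $\alpha\ge N^{-4/3}/8$. In both cases $1/\varepsilon\le\kappa_0$.

*The uniform grid.* Let $J=\lceil N/\kappa_0\rceil$ and $\varepsilon=J/N$. With real variables, consider

$$\dot\zeta=u,\quad\dot y=0,\qquad\zeta+\varepsilon u\le y,\quad\frac{2\varepsilon-t}e-\zeta\le y,\quad|u|\le2,\qquad C=\{\varepsilon\}\times[0,2].$$

Here $\kappa(E)=1/\varepsilon\le\kappa_0$. The choice $u=0$, $y=2$ has level $-1$, and H1–H3 again hold with absolute constants. The process with $\zeta=\varepsilon e^{-t/\varepsilon}$ and $y=0$ has level $0$, because $\zeta$ lies above its tangent at $t=\varepsilon$.

For a discrete process as in the theorem, $y_j\le\alpha$. With $b=1/(2J)$, the first constraint and (1) give

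$$(1+b)(\zeta_{j+1}-2\alpha)\le(1-b)(\zeta_j-2\alpha).$$

Since $\log\frac{1-b}{1+b}\le-2b-\frac23b^3$, we obtain

$$\zeta_J\le2\alpha+\varepsilon\exp\Big(-1-\frac1{12J^2}\Big).$$

The second constraint at $t_J=\varepsilon$ gives $\zeta_J\ge\varepsilon/e-2\alpha$. Therefore

$$4\alpha\ge\frac\varepsilon e\big(1-e^{-1/(12J^2)}\big)\ge\frac1{36JN}.$$

As $J\le2\max\{1,N/\kappa_0\}$, this yields $\alpha\ge\frac1{288}\min\{\kappa_0N^{-2},N^{-1}\}$. $\square$

### 4.6 Proof of Proposition 3.4

(i) Consider

$$\dot\zeta=u,\quad\dot y=0,\qquad|\zeta-(t-\tfrac12)u|\le y,\quad|u|\le2,$$

and the process of level $0$ with $\zeta=|t-\frac12|$ and $y=0$. Let $N$ be even. Take a discrete process of level $\alpha$ with the same initial state and with $|\zeta_N-\frac12|\le\alpha$.

Put $r_j=\zeta_j-(t_j-\frac12)u_j$ and $c_j=\frac12(t_j+t_{j+1}-1)$. Then $|r_j|\le\alpha$, and (1) becomes

$$u_{j+1}-u_j=-(r_{j+1}-r_j)/c_j.$$

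On both grids $c_j$ is increasing and $|c_j|\ge1/(2N)$. So the sequence $1/c_j$, extended by zero at both ends, has total variation at most $8N$. Summation by parts gives $|u_N-u_0|\le8N\alpha$. Hence

$$1-\alpha\le\zeta_0+\zeta_N=r_0+r_N+\tfrac12(u_N-u_0)\le(4N+2)\alpha,$$

that is, $\alpha\ge1/(4N+3)$.

(ii) With states $\zeta=\zeta^1+\mathrm i\zeta^2$, $y$ and $c$, and control $u=u^1+\mathrm iu^2$, consider

$$\dot\zeta=u,\quad\dot y=\zeta^1u^2,\quad\dot c=0,\qquad|\zeta|_\infty\le c,\quad|u|_\infty\le1.$$

For $h=1/N$, a discrete process of level $0$ is given by

$$u_j=\mathrm i^j(1+\mathrm i),\qquad\zeta_j=-\tfrac{\mathrm ih}2u_j,\qquad c_j=\tfrac h2,\qquad y_j=\tfrac h2t_j.$$

Take any process of level $\alpha\ge0$ with the same initial state. Put $r=h/2+\alpha$, $\chi(s)=s/2-s^3/(6r^2)$ and $b=|\zeta^1|/r\le1$. Then

$$\frac d{dt}\big(y-\zeta^2\chi(\zeta^1)\big)=\big(\zeta^1-\chi(\zeta^1)\big)u^2-\zeta^2\chi'(\zeta^1)u^1\le(1+\alpha)\,r\Big[\frac23-\frac{(1-b)^3}6\Big].$$

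Also $|\zeta^2\chi(\zeta^1)|\le r^2/3$. Therefore $y(1)\le\frac23(1+\alpha)r+\frac23r^2$. If $\alpha=o(h)$, this bound is $h/3+o(h)$, whereas $y_N=h/2$. $\square$

## 5. REFERENCES

Baier, R., I. A. Chahma and F. Lempio (2007). Stability and convergence of Euler's method for state-constrained differential inclusions. *SIAM J. Optim.* **18**, 1004–1026.

Becerril, J. A. and K. L. Cortez (2026). Nondegeneracy conditions for control problems with nonregular mixed constraints. arXiv:2608.13834.

Becerril, J. A. and M.d.R. de Pinho (2021). Optimal control with nonregular mixed constraints: an optimization approach. *SIAM J. Control Optim.* **59**, 2093–2120.

Becerril, J. A. and C. Hermosilla (2022). Optimality conditions for linear-convex optimal control problems with mixed constraints. *J. Optim. Theory Appl.* **194**, 795–820.

Brenner, P., V. Thomée and L. B. Wahlbin (1975). *Besov Spaces and Applications to Difference Methods for Initial Value Problems*. Springer, Berlin.

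de Pinho, M.d.R., M. M. A. Ferreira and F. A. C. C. Fontes (c. 2006). Optimal control problems with nonregular mixed constraints.

Dmitruk, A. V. and N. P. Osmolovskii (2022). Local minimum principle for an optimal control problem with a nonregular mixed constraint. arXiv:2202.01707.

Dontchev, A. L. and W. W. Hager (2001). The Euler approximation in state constrained optimal control. *Math. Comp.* **70**, 173–203.

Dontchev, A. L., W. W. Hager and V. M. Veliov (2000). Second-order Runge–Kutta approximations in control constrained optimal control. *SIAM J. Numer. Anal.* **38**, 202–226.

Han, L., M. K. Camlibel, J.-S. Pang and W. P. M. H. Heemels (2012). A unified numerical scheme for linear-quadratic optimal control problems with joint control and state constraints. *Optim. Methods Softw.* **27**, 761–799.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* **49**, 263–265.

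Krylov, N. V. (2000). On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probab. Theory Related Fields* **117**, 1–16.

Malanowski, K., C. Büskens and H. Maurer (1998). Convergence of approximations to nonlinear optimal control problems. In: *Mathematical Programming with Data Perturbations* (A. V. Fiacco, Ed.). Dekker, New York. pp. 253–284.

Veliov, V. M. (1992). Second-order discrete approximation to linear differential inclusions. *SIAM J. Numer. Anal.* **29**, 439–451.

Veliov, V. M. (2010). On the relationship between continuous- and discrete-time control systems. *Cent. Eur. J. Oper. Res.* **18**, 511–523.
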